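# BLACK-BOX RANDOMIZED REDUCTIONS FOR NONLINEAR VALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dughmi and Roughgarden showed that a fully polynomial-time approximation scheme (FPTAS) for a binary packing problem, with valuations that are linear in polynomially many variables, can be turned into a truthful-in-expectation FPTAS. We extend their theorem to arbitrary non-negative, efficiently evaluable valuations over an arbitrary set of feasible bit strings. We need two hypotheses, both automatic in their setting: some known outcome is worth zero to everyone, and the problem has an FPTAS when it is joined by one more player whose valuation is additive in the bits. The mechanism is exactly truthful in expectation and runs in expected polynomial time. The given FPTAS may be randomized, provided feasibility can be tested efficiently. One consequence is a truthful-in-expectation FPTAS for combinatorial auctions with any fixed number of budget-additive bidders. Neither hypothesis can be deleted unless NP ⊆ P/poly. In the query model that our reduction uses, expected polynomial time cannot be replaced by worst-case polynomial time.

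**Key words.** algorithmic mechanism design, black-box reductions, isolation lemma, budget-additive valuations

**AMS subject classifications.** 68Q25, 68W20, 91B26

## 1. Introduction

A mechanism must optimize an objective that it learns from the very people who care about the result. If welfare can be maximized exactly, Vickrey–Clarke–Groves (VCG) payments remove any reason to lie. If it can only be approximated, those payments generally fail. This raises a basic question.

*Which approximation algorithms can be made truthful by a generic transformation that preserves their guarantee?*

Dughmi and Roughgarden [14] gave the first answer that covers a broad class of multi-parameter problems. They proved that a welfare-maximization problem with an FPTAS also has a truthful-in-expectation FPTAS, if the outcomes form a downward-closed subset of $\{0,1\}^d$, the valuations are linear on this set, and $d$ is polynomial in the input size.

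Many standard valuations do not fit this description. Even an additive valuation capped at a budget fails to do so, since no encoding with fewer than exponentially many variables makes all such valuations linear. Multi-unit auctions also have exponential dimension, and [14] handles them by a separate construction. We show that the dimension of the valuations need not be bounded at all. It is enough that outcomes have short encodings and that the approximation scheme can accommodate a linear term in the encoding.

**MAIN RESULT (INFORMAL).** *Let $\Pi$ be a welfare-maximization problem whose outcomes are bit strings and whose valuations are arbitrary non-negative functions that can be evaluated efficiently. Suppose that some known outcome is worth zero to every player, and that $\Pi$ with one extra additive player has an FPTAS. Then $\Pi$ has a truthful-in-expectation FPTAS, with running time measured in expectation.*

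In a linear packing problem the empty solution is worth zero, and an extra additive player merely changes the coefficients of the objective. The theorem of [14] is therefore a special case.

### 1.1. Summary of results and techniques

Let $f$ denote the reported welfare, a function on a feasible set $\mathcal S\subseteq\{0,1\}^m$. Before reading the reports, our mechanism draws a random affine function $D$ on $\{0,1\}^m$ with values in $[1,1+\epsilon]$. It then finds the exact maximizer $x$ of the ratio $f(x)/D(x)$. It implements $x$ with probability $1/D(x)$ and the worthless outcome otherwise. This rule maximizes expected welfare over a set of lotteries that does not depend on the reports, so VCG payments make it truthful.

The difficulty is to maximize the ratio exactly, given only an approximation scheme. Two facts make this possible.

1. For every function $f$, the expected number of outcomes whose ratio is within a factor $1-\epsilon/(6m^2)$ of the best is less than $e^2$ (Lemma 4.1).
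2. Because $D$ is affine, comparing $f/D$ with a number $\lambda$ amounts to adding a linear term to $f$. Further small linear terms force the FPTAS to return an outcome with a prescribed prefix. We can thus find the exact maximizer with a number of calls governed by the number of near-maximizers (Lemma 3.1).

The resulting allocation rule makes $O(m+\log(1/\epsilon))$ calls to the FPTAS in expectation, all at the single accuracy $\epsilon/(60m^2)$ (Theorem 4.2). Section 4.3 applies it to budget-additive auctions and public projects with a fixed number of players, to knapsack auctions with any number of budget-additive bidders, and to multi-unit auctions.

Section 5.1 allows the FPTAS to be randomized when feasibility can be tested in polynomial time. Truthfulness remains exact even though the FPTAS sometimes fails. The remaining subsections show that three features of the theorem cannot be removed in general:

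* Without the additive player, there is a problem with an FPTAS and no efficient truthful mechanism of any inverse-polynomial ratio, unless NP ⊆ P/poly (section 5.2).
* Without the worthless outcome the same holds, unless NP = RP (section 5.3).
* A truthful constant-factor mechanism that accesses a general valuation only through value queries and bounded-accuracy FPTAS queries needs $\Omega(2^{m/2})$ queries in the worst case (section 5.4).

### 1.2. Comparison to previous work

The closest work is that of Dughmi and Roughgarden [14], from which we take the idea of randomizing the range so that exact optimization becomes easy on average. Their running time analysis rests on smoothed complexity theorems for linear objectives [4, 24], which we do not use. They also relax the packing assumption for linear problems that contain the zero vector; that extension is covered by our theorem too. Cancelling an outcome with a small, outcome-dependent probability is due to Dobzinski and Dughmi [11]. They designed explicit weights for multi-unit auctions and obtained worst-case polynomial time for that problem.

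Other general constructions need different structure. The reduction of Briest, Krysta, and Vöcking [5] is deterministic but is designed for single-parameter players. Lavi and Swamy [20] require an algorithm that certifies the integrality gap of a linear relaxation. Dughmi, Roughgarden, and Yan [15] handle certain nonlinear valuations, using a rounding scheme whose expected welfare is concave. For arbitrary approximation algorithms, lossless reductions are impossible in several models [3, 8, 16, 17]. Our results concern fully polynomial schemes only.

Budget-additive auctions with a fixed number $n$ of bidders have a non-truthful FPTAS [2]. However, polynomial-time maximal-in-range mechanisms, and distributions over them, cannot beat the ratio $1/n$ by a constant unless NP ⊆ P/poly [6, 13]. Dughmi, Fu, and Kleinberg [13] extend such bounds to mechanisms that may cancel the allocation, but only for valuation classes with no PTAS. Our mechanism shows that cancellation does help for budget-additive bidders, in expected polynomial time. We know of no earlier truthful approximation scheme for this problem.

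Several of our tools are borrowed. The count of near-maximizers adapts the injection in Ta-Shma's proof [25] of the isolation lemma [21]. The estimate of the optimal ratio is Dinkelbach's iteration [9] with an inexact oracle. Perturbing a nonlinear objective along a few directions that separate the outcomes is familiar from online learning [12]. In section 5.1 we correct an approximate sampler by a rarely executed exhaustive computation, following Göbel, Liu, Manurangsi, and Pappik [18]. Dobzinski [10] earlier proved a lower bound for truthful-in-expectation mechanisms in a setting with no empty outcome, namely exact public projects.

## 2. Preliminaries

### 2.1. Welfare-maximization problems

An instance of a *welfare-maximization problem* $\Pi$ has a public part and a private part. The public part specifies $n$ players, a feasible set $\mathcal S\subseteq\{0,1\}^m$, and a set of allowed valuations $\mathcal S\to\mathbb Q_+$ for each player. The zero valuation is always allowed. The private part is an allowed valuation $v_i$ for each player $i$. We write
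$$f=\sum_i v_i,\qquad f_{-i}=f-v_i,\qquad \mathrm{OPT}=\max_{x\in\mathcal S}f(x).$$

Let $N\ge\max\{m,n\}$ be the input size. We assume that $v_i(x)$ can be computed in time polynomial in $N$, either from a description of $v_i$ or by a value oracle. We assume nothing else about the form of $v_i$.

A *null outcome* is an element $z\in\mathcal S$, given in the public part, at which every allowed valuation is zero.

The *augmented problem* $\Pi^+$ takes an instance of $\Pi$ and a vector $c\in\mathbb Q_+^m$, and asks for the maximum of $f(x)+c\cdot x$ over $\mathcal S$. We view $c$ as an extra additive player. An FPTAS $\mathcal F$ for $\Pi^+$, given $c$ and $\delta>0$, returns an outcome $y=\mathcal F(c,\delta)\in\mathcal S$ with
$$f(y)+c\cdot y\ \ge\ (1-\delta)\max_{x\in\mathcal S}\big(f(x)+c\cdot x\big) \tag{1}$$
in time polynomial in $N$, the length of $c$, and $1/\delta$. As in [14], a *randomized* FPTAS always returns a feasible outcome, and meets the time bound and the guarantee (1) in expectation. Outside section 5.1, $\mathcal F$ is deterministic.

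*Example* 2.1 (budget-additive auctions). There are $M$ items and $m=nM$ bits, where $x_{ij}=1$ means that bidder $i$ receives item $j$. Each item goes to at most one bidder. Valuations have the form $v_i(x)=\min\{B_i,\sum_j u_{ij}x_{ij}\}$, with $B_i$ and the $u_{ij}$ private. The empty allocation is a null outcome. The allowed valuations include $1-\prod_{j\in T}(1-x_{ij})$ for each of the $2^M-1$ nonempty sets $T$ of items, and these functions are linearly independent. Any encoding that makes all allowed valuations linear thus needs at least $2^M-1$ coordinates.

### 2.2. Mechanism design basics

A mechanism maps reported valuations to a random outcome and random payments. A player's utility is her value for the outcome minus her payment. The mechanism is *truthful in expectation* if, whatever the others report, an honest report maximizes each player's expected utility. It is *individually rational* if honest players have non-negative utility. This property, like non-negativity of payments, may hold in expectation or *ex post*, meaning for every realization of the coins.

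A *truthful-in-expectation FPTAS* is such a truthful mechanism, parametrized by $\epsilon$, with expected welfare at least $(1-\epsilon)\mathrm{OPT}$ and expected running time polynomial in $N$ and $1/\epsilon$. We may assume that $1/\epsilon$ is an integer and is at least $2$.

An allocation rule is *maximal in distributional range* (MIDR) [11] if it samples from a lottery that maximizes expected reported welfare within a set of lotteries fixed independently of the reports. A report-independent mixture of MIDR rules is MIDR, because maximizing within each component maximizes the average.

Any MIDR rule can be equipped with payments by the following standard device [14, Proposition 2.2]. Let $y$ be the outcome, let $y'$ be a sample of the rule with $v_i$ replaced by zero, and charge player $i$ the amount $f_{-i}(y')-f_{-i}(y)$. Her expected utility is then $\mathbf E[v_i(y)+f_{-i}(y)]$ minus a term that she cannot influence, so honesty is optimal. Her expected payment is non-negative because the law of $y'$ maximizes the expectation of $f_{-i}$ over the range. Her expected utility is non-negative because $f\ge f_{-i}$.

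Our lower bounds use *weak monotonicity*. If a truthful one-player mechanism has outcome distributions $p$ and $p'$ on reports $v$ and $v'$, then adding the two incentive constraints gives
$$\mathbf E_p[v-v']\ \ge\ \mathbf E_{p'}[v-v']. \tag{2}$$

## 3. Weighted ranges that yield truthful FPTASs

Throughout this section, $\Pi$ has a null outcome $z$ and $\mathcal F$ is an FPTAS for $\Pi^+$.

### 3.1. Penalty tables

Set
$$\eta=\frac{\epsilon}{2m^2},\qquad \delta=\frac{\eta}{30},\qquad t=\lceil\log_2(1/\delta)\rceil .$$
A *penalty table* is an array of integers $a=(a_{j,0},a_{j,1})_{j=1}^m$ with
$$1\le a_{j,1}\le m<a_{j,0}\le 2m .$$
It defines the function
$$D_a(x)=1+\eta\sum_{j=1}^m a_{j,x_j}\ \in\ [1,1+\epsilon]\subseteq[1,2].$$
Let $L_a(x)$ be the lottery that yields $x$ with probability $1/D_a(x)$ and $z$ otherwise. Its expected welfare is
$$r_a(x)=f(x)/D_a(x).$$

Order $\mathcal S$ by $r_a$, breaking ties in favor of $z$ and then lexicographically. Let $x_a^*$ be the best outcome in this order, and let $\rho_a=r_a(x_a^*)$. The set of *contenders* is
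$$C_a(f)=\{x\in\mathcal S:\ r_a(x)\ge(1-\eta/3)\rho_a\}.$$
If $f$ is identically zero, we set $C_a(f)=\emptyset$ instead. We omit the subscript $a$ when the table is fixed.

### 3.2. Why we perturb by a ratio

The perturbation in [14] occasionally awards a random singleton solution as a bonus. For linear valuations a random singleton is worth at least $\mathrm{OPT}/d$ in expectation, so the perturbation has the right magnitude whatever the reports are. Nonlinear valuations admit no such bonus. If the only valuable outcome can be any one of $2^m$ strings, then every fixed lottery is nearly worthless for some valuation. Nor can we simply add noise scaled to an estimate of $\mathrm{OPT}$, because the players can influence that estimate.

Dividing by $D$ avoids both problems, since it moves every near-optimal outcome by an amount proportional to $\mathrm{OPT}$. The algorithm below does estimate the scale of $f$. The estimate serves only to locate $x^*$, whose definition does not involve it.

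### 3.3. Exact optimization over a weighted range

Fix a table. Let $b_j=a_{j,0}-a_{j,1}\ge1$ and $D_0=1+\eta\sum_j a_{j,0}\le 2$, so that $D(x)=D_0-\eta\, b\cdot x$. For $\lambda\ge0$ define $H_\lambda(x)=f(x)+\lambda\eta\, b\cdot x$. Then
$$H_\lambda(x)=\lambda D_0+D(x)\big(r(x)-\lambda\big). \tag{3}$$
In particular,
$$H_\lambda(x)\le 2\lambda+2(\rho-\lambda)=2\rho\qquad\text{whenever }0\le\lambda\le\rho. \tag{4}$$

For a binary string $p$ of length $k\le m$, let $s^p\in\{-1,0,1\}^m$ have entries $s^p_j=2p_j-1$ for $j\le k$ and $s^p_j=0$ for $j>k$. Since $b+s^p\ge0$, every query below is a legal input to $\mathcal F$.

**Algorithm 1.** Search of a weighted range.

1. Set $\lambda=0$. Repeat $t$ times: let $y=\mathcal F(\lambda\eta b,\delta)$ and replace $\lambda$ by $\max\{\lambda,r(y)\}$.
2. If $\lambda=0$, return $z$.
3. Let $P_0$ contain only the empty string. For $k=1,\dots,m$, consider each string $p$ obtained by appending a bit to a member of $P_{k-1}$. Compute $y=\mathcal F(\lambda\eta(b+s^p),\delta)$, and put $p$ in $P_k$ if $y$ begins with $p$ and $r(y)\ge(1-6\delta)\lambda$.
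4. Return the best member of $P_m\cup\{z\}$.

Each member of $P_m$ is an answer of $\mathcal F$ and so is feasible. The number $\lambda$ always equals $r(x)$ for some $x\in\mathcal S$. Hence $\lambda\le\rho$, and all queries have polynomial length.

**LEMMA 3.1.** *If every answer of $\mathcal F$ satisfies* (1)*, then Algorithm 1 returns $x^*$ and makes at most $t+2m|C_a(f)|$ calls to $\mathcal F$.*

*Proof.* If $\rho=0$, then $x^*=z$ and the algorithm stops in step 2. Assume $\rho>0$.

We first analyze step 1. Consider an iteration with answer $y$ that changes $\lambda$ to $\lambda'$. By (1) and (4), $H_\lambda(y)\ge H_\lambda(x^*)-2\delta\rho$. Using (3) and $1\le D\le 2$, we get
$$2(\lambda'-\lambda)\ \ge\ D(y)\big(r(y)-\lambda\big)\ \ge\ (\rho-\lambda)-2\delta\rho .$$
Thus $\rho-\lambda'\le(\rho-\lambda)/2+\delta\rho$. After $t$ iterations,
$$0\le\rho-\lambda\le 2^{-t}\rho+2\delta\rho\le3\delta\rho,\qquad\text{and so}\qquad\lambda>\rho/2. \tag{5}$$

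Next we show that every nonempty prefix $p$ of $x^*$ passes the test in step 3. The objective given to $\mathcal F$ is $H_\lambda(x)+\lambda\eta\, s^p\cdot x$, whose maximum is at most $2\rho+\lambda\eta m\le3\rho$. Let $y$ be the answer, and let $h$ be the number of positions of $p$ at which $y$ differs from $p$. Then $s^p\cdot x^*-s^p\cdot y=h$. By (1) and (3),
$$D(y)\big(r(y)-\lambda\big)-\lambda\eta h\ \ge\ D(x^*)(\rho-\lambda)-3\delta\rho\ \ge\ -3\delta\rho. \tag{6}$$
By (5), the first term on the left is at most $2(\rho-\lambda)\le6\delta\rho$. Therefore
$$\lambda\eta h\le9\delta\rho<18\delta\lambda<\eta\lambda,$$
which forces $h=0$. Now (6) and $D(y)\ge1$ give $r(y)\ge\lambda-3\delta\rho\ge(1-6\delta)\lambda$, so $p$ passes. By induction on the length of the prefix, $x^*\in P_m$, and the algorithm returns $x^*$.

It remains to count the calls. Each $p\in P_k$ with $k\ge1$ is a prefix of an outcome $y$ satisfying
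$$r(y)\ge(1-6\delta)(1-3\delta)\rho\ge(1-9\delta)\rho\ge(1-\eta/3)\rho .$$
This $y$ is a contender, and distinct strings of the same length are prefixes of distinct outcomes. So $|P_k|\le|C_a(f)|$ for every $k\ge1$, and the same holds for $k=0$ because $x^*$ is a contender. Step 3 makes two calls for each member of $P_0,\dots,P_{m-1}$. ∎

### 3.4. Structure of the black-box reduction

**Algorithm 2.** The mechanism for a penalty table $a$.

1. Run Algorithm 1 on $f$ to obtain $x^*$.
2. For each player $i$, run Algorithm 1 with $v_i$ replaced by zero to obtain $\rho_{-i}=\max_x f_{-i}(x)/D(x)$.
3. With probability $1/D(x^*)$, implement $x^*$ and charge each player $i$ the amount $D(x^*)\rho_{-i}-f_{-i}(x^*)$. Otherwise implement $z$ and charge nothing.

**THEOREM 3.2.** *For every penalty table $a$, Algorithm 2 has the following properties:*

(a) *it is MIDR, truthful in expectation, and ex post individually rational, and its payments are always non-negative;*

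(b) *its expected welfare is at least $(1-\epsilon)\mathrm{OPT}$;*

(c) *it makes at most $(n+1)t+2m\big(|C_a(f)|+\sum_i|C_a(f_{-i})|\big)$ calls to $\mathcal F$, with polynomial additional work per call.*

*Proof.* By Lemma 3.1, the mechanism selects a lottery of maximum expected reported welfare in $\{L_a(x):x\in\mathcal S\}$. This set does not depend on the reports, so the rule is MIDR.

If step 1 selects $x$, then a player with true valuation $v_i$ has expected utility
$$\frac{v_i(x)+f_{-i}(x)}{D(x)}-\rho_{-i}.$$
Her report does not affect $\rho_{-i}$, and an honest report leads to an $x$ that maximizes the first term. This proves truthfulness. Also,
$$\frac{f_{-i}(x^*)}{D(x^*)}\ \le\ \rho_{-i}\ \le\ \frac{f(x^*)}{D(x^*)},$$
so the charge in step 3 lies between $0$ and $v_i(x^*)$. This completes part (a).

The expected welfare is $\rho\ge\mathrm{OPT}/(1+\epsilon)$, which gives part (b). Part (c) follows by applying Lemma 3.1 to each of the $n+1$ searches. ∎

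## 4. The main result

### 4.1. Random penalty tables

Theorem 3.2 leaves one task, which is to choose a table with few contenders without looking at the reports. A uniformly random table suffices. The proof below follows Ta-Shma's injection [25]. It penalizes disagreement with a given contender, which leaves that contender's ratio unchanged and lowers every other positive ratio.

**LEMMA 4.1.** *For every $\mathcal S\subseteq\{0,1\}^m$ and every function $f:\mathcal S\to\mathbb R_+$, a uniformly random penalty table satisfies*
$$\mathbf E_a\,|C_a(f)|\ \le\ (1+1/m)^{2m}\ <\ e^2 .$$

*Proof.* We may assume that $f$ is not identically zero, so that $\rho_a>0$ for every $a$. Given a table $a$ and a contender $x\in C_a(f)$, define an array $a'$ by
$$a'_{j,x_j}=a_{j,x_j},\qquad a'_{j,1-x_j}=a_{j,1-x_j}+1\qquad(j=1,\dots,m).$$
Define $D_{a'}$ and $r_{a'}$ by the same formulas as for tables. For every $y$, we have $D_{a'}(y)=D_a(y)+\eta\,\mathrm{dist}(x,y)$, where dist is Hamming distance. Hence $r_{a'}(x)=r_a(x)$. For $y\ne x$, using $D_a(y)\le2$ and $\eta<1$,
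$$r_{a'}(y)\ \le\ \rho_a\,\frac{D_a(y)}{D_a(y)+\eta}\ \le\ \rho_a\,\frac{2}{2+\eta}\ <\ \Big(1-\frac\eta3\Big)\rho_a\ \le\ r_{a'}(x).$$

So $x$ is the unique maximizer of $r_{a'}$. The array $a'$ therefore determines $x$, and with it $a$. In other words, the map $(a,x)\mapsto a'$ is injective. Each of the $2m$ entries of $a'$ has at most $m+1$ possible values, so
$$\sum_a|C_a(f)|\le(m+1)^{2m}.$$
Dividing by the number $m^{2m}$ of tables proves the lemma. ∎

### 4.2. Completing the reduction

**THEOREM 4.2 (main result).** *Let $\Pi$ be a welfare-maximization problem, as in section 2.1, that has a null outcome. If $\Pi^+$ admits an FPTAS, then $\Pi$ admits a truthful-in-expectation FPTAS. The mechanism is MIDR and ex post individually rational, and its payments are always non-negative. In expectation it makes $O(m+\log(1/\epsilon))$ calls to the given FPTAS for the outcome and for each payment, all with accuracy $\epsilon/(60m^2)$.*

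*Proof.* Draw a uniformly random penalty table and run Algorithm 2. Properties (a) and (b) of Theorem 3.2 hold for every table and are preserved by mixing. Apply Lemma 4.1 to $f$ and to each $f_{-i}$. By Lemma 3.1, each of the $n+1$ searches makes at most $t+2e^2m$ calls in expectation. Every call takes time polynomial in $N$ and $1/\epsilon$. The table and the final coin involve rational probabilities of polynomial length, so they can be sampled exactly from fair bits in expected polynomial time. ∎

### 4.3. Examples

*Linear problems.* Suppose that $\vec 0\in\mathcal S$ and that the valuations are the non-negative linear functions of $x$. Then $\vec 0$ is a null outcome, and $f(x)+c\cdot x$ is again a non-negative linear objective. Any FPTAS for the problem is an FPTAS for $\Pi^+$. Theorem 4.2 thus contains [14, Theorem 4.2], as well as its extension to non-packing maximization problems in [14, section 5.2].

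*Concave functions of a few linear forms.* Say that a family of feasible sets has a *pseudopolynomial exact algorithm* if the following task takes time polynomial in the input size and $\max_j w_j$: given $w\in\mathbb Z_+^m$ and an integer $\tau$, find $x\in\mathcal S$ with $w\cdot x=\tau$, or report that none exists.

**COROLLARY 4.3.** *Fix $n$ and $k$. Suppose that the feasible sets contain $\vec0$ and have a pseudopolynomial exact algorithm. Let each valuation have the form $v_i(x)=g_i(A_ix)$. Here $A_i\in\mathbb Q_+^{k\times m}$ is private, and $g_i$ is a private, non-decreasing, concave function with $g_i(\vec0)=0$ whose values at rational points are rational and computable in polynomial time. Then the problem admits a truthful-in-expectation FPTAS.*

*Proof.* The zero vector is a null outcome, so it suffices to give an FPTAS for $\Pi^+$. We use the rounding method of Papadimitriou and Yannakakis [23]. Let $\ell_1,\dots,\ell_K$, with $K=nk+1$, be the linear forms given by $c$ and the rows of the $A_i$. Let $x^\circ$ be optimal for $\Pi^+$, and let $\delta$ be the desired accuracy.

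For each $h$, guess the largest coefficient $\beta_h$ of $\ell_h$ on the support of $x^\circ$, taking $\beta_h=0$ if the support is empty. There are at most $(m+1)^K$ guesses, and we try them all. For the correct guess, $\beta_h\le\ell_h(x^\circ)$. Let $\hat\ell_h$ have coefficients
$$\hat\ell_{hj}=\Big\lfloor \frac{m\min\{\ell_{hj},\beta_h\}}{\delta\beta_h}\Big\rfloor ,$$
or zero coefficients if $\beta_h=0$. Each $\hat\ell_h(x)$ is an integer in $[0,m^2/\delta]$. We can therefore treat the $K$ values as the digits of one integer $w\cdot x$ in base $\lfloor m^2/\delta\rfloor+1$. Run the exact algorithm for each of the polynomially many possible targets.

For the correct guess, one run returns an $x$ with $\hat\ell_h(x)=\hat\ell_h(x^\circ)$ for all $h$. Then
$$\ell_h(x)\ \ge\ \frac{\delta\beta_h}{m}\,\hat\ell_h(x^\circ)\ \ge\ \ell_h(x^\circ)-\delta\beta_h\ \ge\ (1-\delta)\ell_h(x^\circ).$$
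Monotonicity and concavity give $v_i(x)\ge(1-\delta)v_i(x^\circ)$ for every $i$, and $c\cdot x\ge(1-\delta)\,c\cdot x^\circ$. The best outcome found thus satisfies (1). ∎

For allocations of items to bidders, dynamic programming over the items is a pseudopolynomial exact algorithm. Taking $k=1$ and $g_i(s)=\min\{B_i,s\}$ gives the following.

**COROLLARY 4.4.** *For every fixed $n$, combinatorial auctions with $n$ budget-additive bidders admit a truthful-in-expectation FPTAS.*

Corollary 4.3 also covers a fixed number of budget-additive players who share a set of public projects, chosen under a cardinality limit (a problem studied in [7]) or a knapsack constraint. In this case the exact algorithm tabulates the least cost at which each value of $w\cdot x$ can be attained.

*Knapsack auctions with budget-additive bidders.* Here $n$ is unrestricted. There are $m$ jobs with public sizes and public owners, and the selected jobs must fit in a shared capacity. Bidder $i$ values an outcome at the minimum of $B_i$ and the total of her private values $u_j$ for her selected jobs.

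To obtain an FPTAS for $\Pi^+$, discard the jobs that do not fit alone and cap each $u_j$ at its owner's budget. Then $V=\max_j\max\{u_j,c_j\}$ is at most the optimum of $\Pi^+$, and we may assume $V>0$. Round all $u_j$, $c_j$, and $B_i$ down to multiples of $\delta V/(2m+n)$, which loses at most $\delta V$. Solve the rounded instance by dynamic programming over the jobs, one bidder at a time. A state records the current bidder's uncapped value and the rest of the objective accumulated so far. There are polynomially many states, and we store the least total size for each. Theorem 4.2 now yields a truthful-in-expectation FPTAS.

*Multi-unit auctions.* There are $M$ identical items and non-decreasing valuations $v_i:\{0,\dots,M\}\to\mathbb Q_+$ with $v_i(0)=0$, given by value oracles. Write each bidder's quantity in binary, using $\ell=\lfloor\log_2M\rfloor+1$ bits. Let $V$ be the largest of the values $v_i(M)$ and the entries of $c$. It is at most the optimum of $\Pi^+$, and again we may assume $V>0$. Round the values and the entries of $c$ down to multiples of $\delta V/(n(\ell+1))$, losing at most $\delta V$.

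For each bidder and each pair of targets, one for her rounded value and one for the rounded additive term on her bits, we find the least quantity that meets both. Binary search gives the least quantity $s_0$ meeting the first target. We then fix the bits from the most significant downward, choosing $0$ whenever the completion by ones is at least $s_0$ and meets the second target. A knapsack dynamic program combines these polynomially many options into an FPTAS for $\Pi^+$. So the known result for multi-unit auctions [11], in the expected-time form of [14, section 5.4], is also an instance of Theorem 4.2.

## 5. Extensions and limitations

### 5.1. Randomized approximation schemes

If $\mathcal F$ is randomized, then Algorithm 1 may return the wrong outcome. Repetition makes this event rare, but any positive error probability can destroy exact truthfulness. We eliminate the error using the correction technique of [18].

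**THEOREM 5.1.** *Let $\Pi$ be a welfare-maximization problem with a null outcome, in which membership in $\mathcal S$ can be tested in polynomial time. If $\Pi^+$ admits a randomized FPTAS, then $\Pi$ admits an MIDR, truthful-in-expectation FPTAS. It is individually rational in expectation, and its expected payments are non-negative.*

*Proof.* Let $u$ be the distribution of a uniformly random string in $\{0,1\}^m$, replaced by $z$ if it is infeasible. Then $u(y)\ge2^{-m}$ for every $y\in\mathcal S$. We draw a uniformly random table $a$ and then sample exactly from
$$\mu=(1-\epsilon)L_a(x_a^*)+\epsilon u .$$
For each $a$, this rule is MIDR with range $\{(1-\epsilon)L_a(x)+\epsilon u:x\in\mathcal S\}$. Its expected welfare is at least $(1-2\epsilon)\mathrm{OPT}$, and the payments of section 2.2 apply. After rescaling $\epsilon$, it remains only to sample from $\mu$ in expected polynomial time. Fix $a$.

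*A single trial.* To answer a query, run the randomized FPTAS with accuracy $\delta/4$. Stop it and return $z$ if it exceeds four times its expected time bound. By two applications of Markov's inequality, the answer satisfies (1) with probability at least $1/2$. This procedure uses a seed of at most $R$ fair bits, for a polynomial $R$ that serves for all queries of Algorithm 1.

Whatever feasible answers Algorithm 1 receives, each of its queries is determined by a number $\lambda\in r(\mathcal S)$ and a string $p$ of length at most $m$. So there are at most $2^{2m+1}$ possible queries. A *trial* draws $3m+2$ independent seeds and runs Algorithm 1, answering each query with the best of the outcomes that these seeds produce for it. By a union bound, all possible queries are answered correctly except with probability $2^{-m-1}$.

A trial always returns a feasible outcome and makes at most $t+2^{m+1}$ queries. By Lemma 3.1, it returns $x^*$ with probability at least $1/2$, and its expected number of queries is at most $t+2m|C_a(f)|+1$.

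*An approximate sampler.* Let $Y$ be the best outcome of $k$ independent trials, in the order of section 3.1. Then $\Pr[Y\ne x^*]\le2^{-k}$. The distribution
$$\mu'=(1-\epsilon)\,\mathbf E[L_a(Y)]+\epsilon u$$
can be sampled using $k$ trials. For all $y\in\mathcal S$ it satisfies
$$|\mu(y)-\mu'(y)|\le2^{-k},\qquad \mu'(y)\ge\epsilon2^{-m}. \tag{7}$$

We can also compute $\mu'$ exactly. Enumerating the $2^{(3m+2)R}$ choices of seeds gives, for every $x$, the probability $Q(x)$ that one trial returns an outcome no better than $x$. The corresponding probability for $Y$ is $Q(x)^k$. Exhaustive search gives $x^*$ and $u$, and hence $\mu$. So there is a polynomially bounded integer $q$, *independent of $k$*, such that $\mu$ and $\mu'$ can be tabulated in time $2^q\,\mathrm{poly}(N,1/\epsilon,k)$. We take $q$ large enough that the same bound covers the expected time to sample from any distribution given by a table of this size.

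*The correction.* Set $k=q+m+\lceil\log_2(1/\epsilon)\rceil$ and
$$\nu=\mu'+2^q(\mu-\mu').$$
The entries of $\nu$ sum to one, and by (7) each is at least $\epsilon2^{-m}-2^{q-k}\ge0$. With probability $1-2^{-q}$ we sample from $\mu'$ by running the trials. With probability $2^{-q}$ we tabulate $\nu$ and sample from it. The output has distribution
$$(1-2^{-q})\mu'+2^{-q}\nu=\mu .$$
The second branch contributes a polynomial to the expected running time. The first does so as well after averaging over $a$, by Lemma 4.1. Although $q$ and $k$ depend on the length of the reports, the output distribution $\mu$ does not depend on $q$ or $k$. ∎

A truthful-in-expectation FPTAS is in particular a randomized FPTAS, so we obtain an equivalence.

**COROLLARY 5.2.** *Suppose that $\Pi$ has a null outcome and a polynomial-time feasibility test, and that adding a non-negative additive player to an instance of $\Pi$ gives another instance of $\Pi$. Then $\Pi$ admits a truthful-in-expectation FPTAS if and only if it admits a randomized FPTAS.*

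### 5.2. The additive player cannot be dropped

In the next two theorems, an *efficient truthful approximation* is a truthful-in-expectation mechanism with expected polynomial running time and approximation ratio $\alpha\ge1/\mathrm{poly}(m)$.

**THEOREM 5.3.** *There is a one-player problem $\Pi$ that has a null outcome and an FPTAS, but has no efficient truthful approximation unless* NP ⊆ P/poly.

*Proof.* The outcomes are a null outcome and the strings in $\{0,1\}^k$, encoded with $m=k+1$ bits. A nonzero valuation is described by a pair $(x,\varphi)$, where $x\in\{0,1\}^k$ and $\varphi$ is a Boolean formula in $k$ variables. It assigns value $2^k+1$ to each satisfying assignment of $\varphi$, value $2^k$ to $x$ if $x$ does not satisfy $\varphi$, and value zero to all other outcomes. An FPTAS returns $x$ when $\delta\ge2^{-k}$ and searches exhaustively otherwise.

Suppose there is an efficient truthful approximation with ratio $\alpha$. Let $\varphi$ and $\psi$ have unique satisfying assignments $y_\varphi\ne y_\psi$. Let $p$ and $p'$ be the outcome distributions on the reports $(y_\psi,\varphi)$ and $(y_\varphi,\psi)$. The first valuation minus the second equals $1$ at $y_\varphi$, equals $-1$ at $y_\psi$, and vanishes elsewhere. By (2),
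$$p(y_\varphi)+p'(y_\psi)\ \ge\ p(y_\psi)+p'(y_\varphi).$$
The approximation guarantee implies that these four probabilities sum to at least $2\alpha$. Hence $p(y_\varphi)\ge\alpha/2$ or $p'(y_\psi)\ge\alpha/2$.

Say that $\psi$ *helps* $\varphi$ if $y_\psi=y_\varphi$, or if the mechanism outputs $y_\varphi$ with probability at least $\alpha/2$ on the report $(y_\psi,\varphi)$. Of any two uniquely satisfiable formulas in $k$ variables, one helps the other.

We now use Ko's tournament argument [19]. In any finite set of such formulas, some member helps at least half of the set. Choosing such a member and deleting the formulas it helps, repeatedly, we find $O(\ell)$ formulas that together help every uniquely satisfiable formula with $k$ variables and length at most $\ell$. Take their satisfying assignments as advice.

Given $\varphi$, for each advice string $x$ we test $x$ itself and run the mechanism $O(1/\alpha)$ times on $(x,\varphi)$. Each run is stopped at $4/\alpha$ times the expected time bound. If $\varphi$ is uniquely satisfiable, this finds its satisfying assignment with constant probability. The Valiant–Vazirani reduction [26] and Adleman's derandomization [1] then give NP ⊆ P/poly. ∎

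This problem can also be written as a binary packing problem of dimension $2^k$, in which at most one coordinate is selected. So the hypothesis of polynomial dimension in [14] cannot simply be deleted; some substitute is required.

### 5.3. The null outcome cannot be dropped

**THEOREM 5.4.** *There is a one-player problem $\Pi$ such that $\Pi^+$ has an FPTAS, but $\Pi$ has no efficient truthful approximation unless* NP = RP.

*Proof.* Let $\mathcal S=\{0,1\}^m$. There are two kinds of nonzero valuation. The valuation $v_y$, described by a string $y$, is the indicator function of $y$. The valuation $v_\varphi$, described by a formula $\varphi$ in $m$ variables, is $v_\varphi(x)=4^m+2^m\varphi(x)$.

For $v_y$, the better of $y$ and $\vec1$ is optimal for $\Pi^+$. For $v_\varphi$, the outcome $\vec1$ is within $2^m$ of the optimum, which is at least $4^m$. An FPTAS for $\Pi^+$ can therefore return $\vec1$ when $\delta\ge2^{-m}$ and search exhaustively otherwise.

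Suppose that $y$ satisfies $\varphi$. Let $p$ and $p'$ be the outcome distributions of a truthful $\alpha$-approximation on $v_\varphi$ and $v_y$. Then $p'(y)\ge\alpha$, and (2) gives
$$2^m\Pr_{x\sim p}[\varphi(x)=1]\ \ge\ 2^m\Pr_{x\sim p'}[\varphi(x)=1]-p'(y)\ \ge\ (2^m-1)\alpha .$$
On input $v_\varphi$, the mechanism therefore finds a satisfying assignment with probability at least $\alpha/2$. Truncation and repetition place SAT in RP. ∎

### 5.4. Worst-case running time

Our mechanism, like that of [14], is efficient only in expectation. We show that this is unavoidable for general valuations if the mechanism has only the access that ours uses.

Fix $m\ge2$, a ratio $\alpha\in(0,1]$, and a positive integer $K$, and let $W=2\lceil2K/\alpha\rceil$. There is one player, $\mathcal S=\{0,1\}^m$, and $z=\vec0$. The allowed valuations are all functions $f:\mathcal S\to\{0,\dots,W\}$ with $f(z)=0$.

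The player reports $f$ by submitting a *box for $f$*. The box answers value queries, and it answers each query $(c,\delta)$ with $\delta\ge1/K$ by some outcome satisfying (1). The mechanism learns nothing else about $f$. Truthfulness means that, for a player with valuation $f$, every box for $f$ maximizes expected utility among all boxes for allowed valuations. When $K\ge60m^2/\epsilon$, the mechanism of Theorem 4.2 is truthful in this sense and makes $O(m+\log(1/\epsilon))$ queries in expectation.

**THEOREM 5.5.** *In this model, suppose that a truthful-in-expectation mechanism has ratio $\alpha$ on every box, and makes at most $T$ queries on every run, including those used for the payment. Then*
$$T\ \ge\ \sqrt{\alpha(2^m-2)/5}-1 .$$

The proof uses two facts from the polynomial method, both found in Nisan and Szegedy [22].

* Averaging a multilinear polynomial on $\{0,1\}^d$ over the inputs of Hamming weight $j$ gives a univariate polynomial in $j$ of no larger degree.
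* If a univariate polynomial takes values in $[0,1]$ at $0,1,\dots,d$, and its derivative is at least $\gamma$ somewhere in $[0,d]$, then its degree is at least $\sqrt{\gamma d/(\gamma+1)}$.

*Proof of Theorem* 5.5. Fix an outcome $x_0\ne z$ and let $X=\mathcal S\setminus\{z,x_0\}$. We consider only valuations with value $K$ at $x_0$, and identify them with vectors $g\in\{0,\dots,W\}^X$. By truthfulness, all boxes for $g$ give a player with valuation $g$ the same expected utility, which we call $U(g)$.

We first show that $U$ has low degree on every unit cube. Let $J\subseteq X$ with $|J|\ge T+2$, and suppose that $g(x)<W$ for all $x\in J$. For $A\subseteq J$, build a box for $g+1_A$ that answers each query $(c,\delta)$ with the lexicographically first exact maximizer of $g(x)+c\cdot x$. This answer is within $1$ of the optimum for $g+1_A$, and that optimum is at least $K$. So (1) holds.

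These answers do not depend on $A$. Once the mechanism's coins are fixed, the player's realized utility is computed by a decision tree that reads at most $T+1$ entries of $1_A$: one for each value query, and one for the final outcome. It is thus a polynomial in $1_A$ of degree less than $|J|$. Averaging over the coins, we obtain
$$\sum_{A\subseteq J}(-1)^{|A|}\,U(g+1_A)=0. \tag{8}$$

Sum (8) over all $g$ that vanish on $X\setminus J$ and take values in $\{0,\dots,W-1\}$ on $J$. The sum telescopes in each coordinate, leaving
$$\sum_{A\subseteq J}(-1)^{|A|}\,U(W1_A)=0 .$$
Up to sign, this is the coefficient of the monomial indexed by $J$ in the multilinear expansion of $w\mapsto U(Ww)$ on $\{0,1\}^X$. Hence
$$P(w)=\big(U(Ww)-U(0)\big)/W$$
has degree at most $T+1$.

We next bound the values of $P$. For any $g$ and $g'$, truthfulness gives $U(g)\ge U(g')+\mathbf E[g(y)-g'(y)]$, where $y$ is the outcome on a box for $g'$. Applying this in both directions to $Ww$ and $0$ shows that $0\le P\le1$. The same inequality shows that $U$ is non-decreasing.

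Now fix $x\in X$ and let $g'=(W/2)1_x$. On this report the expected welfare is at least $\alpha W/2$, of which $x_0$ contributes at most $K\le\alpha W/4$. So $x$ is selected with probability at least $\alpha/2$, and
$$U(W1_x)\ \ge\ U(g')+\frac W2\cdot\frac\alpha2\ \ge\ U(0)+\frac{\alpha W}{4}.$$

Thus $P(0)=0$, while $P\ge\alpha/4$ on all inputs of weight one. The univariate average of $P$ takes values in $[0,1]$ at $0,1,\dots,|X|$, and its derivative is at least $\alpha/4$ somewhere in $[0,1]$. Therefore
$$T+1\ \ge\ \sqrt{\frac{\alpha|X|}{\alpha+4}}\ \ge\ \sqrt{\frac{\alpha(2^m-2)}{5}}. \qquad ∎$$

For constant $\alpha$ and $K=2^m$, all values have $O(m)$ bits and the mechanism may request exponentially small errors, yet it needs $\Omega(2^{m/2})$ queries in the worst case. The theorem concerns unrestricted valuations in this query model. It does not rule out worst-case polynomial time for particular valuation classes, such as linear or budget-additive valuations.

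## REFERENCES

[1] L. Adleman, *Two theorems on random polynomial time*, in Proc. 19th FOCS, 1978.

[2] N. Andelman and Y. Mansour, *Auctions with budget constraints*, in Proc. 9th SWAT, 2004.

[3] K. Banihashem, M. T. Hajiaghayi, and B. Lucier, *Query lower bounds for black-box dominant-strategy truthful reductions*, arXiv:2612.35189, 2026.

[4] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[5] P. Briest, P. Krysta, and B. Vöcking, *Approximation techniques for utilitarian mechanism design*, SIAM J. Comput., 40 (2011), pp. 1587–1622.

[6] D. Buchfuhrer, S. Dughmi, H. Fu, R. Kleinberg, E. Mossel, C. Papadimitriou, M. Schapira, Y. Singer, and C. Umans, *Inapproximability for VCG-based combinatorial auctions*, in Proc. 21st SODA, 2010, pp. 518–536.

[7] D. Buchfuhrer, M. Schapira, and Y. Singer, *Computation and incentives in combinatorial public projects*, in Proc. 11th EC, 2010, pp. 33–42.

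[8] S. Chawla, N. Immorlica, and B. Lucier, *On the impossibility of black-box transformations in mechanism design*, arXiv:1109.2067, 2011.

[9] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci., 13 (1967), pp. 492–498.

[10] S. Dobzinski, *An impossibility result for truthful combinatorial auctions with submodular valuations*, in Proc. STOC, 2011, pp. 139–148.

[11] S. Dobzinski and S. Dughmi, *On the power of randomization in algorithmic mechanism design*, in Proc. 50th FOCS, 2009, pp. 505–514.

[12] M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, and J. Wortman Vaughan, *Oracle-efficient online learning and auction design*, J. ACM, 67 (2020).

[13] S. Dughmi, H. Fu, and R. Kleinberg, *Amplified hardness of approximation for VCG-based mechanisms*, arXiv:0907.1948, 2009.

[14] S. Dughmi and T. Roughgarden, *Black-box randomized reductions in algorithmic mechanism design*, SIAM J. Comput., 43 (2014), pp. 312–336.

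[15] S. Dughmi, T. Roughgarden, and Q. Yan, *From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions*, in Proc. STOC, 2011.

[16] S. Dughmi and J. Vondrák, *Limitations of randomized mechanisms for combinatorial auctions*, in Proc. 52nd FOCS, 2011, pp. 502–511.

[17] E. Gergatsouli, B. Lucier, and C. Tzamos, *The complexity of black-box mechanism design with priors*, in Proc. 20th EC, 2019.

[18] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, *Perfect sampling from rapidly mixing Markov chains*, arXiv:2410.00882, 2024.

[19] K.-I. Ko, *On self-reducibility and weak P-selectivity*, J. Comput. System Sci., 26 (1983), pp. 209–221.

[20] R. Lavi and C. Swamy, *Truthful and near-optimal mechanism design via linear programming*, J. ACM, 58 (2011), 25.

[21] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

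[22] N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Comput. Complexity, 4 (1994), pp. 301–313.

[23] C. H. Papadimitriou and M. Yannakakis, *On the approximability of trade-offs and optimal access of Web sources*, in Proc. 41st FOCS, 2000, pp. 86–92.

[24] H. Röglin and S.-H. Teng, *Smoothed analysis of multiobjective optimization*, in Proc. 50th FOCS, 2009, pp. 681–690.

[25] N. Ta-Shma, *A simple proof of the isolation lemma*, ECCC Report TR15-080, 2015.

[26] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986), pp. 85–93.
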